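# Worst-Case Gaps of Polynomial ALP Bounds for Dynamic Home Care Routing and Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khorasanian, Patrick, and Sauré (2024) solve a single-nurse home care problem with an affine *approximate linear program* (ALP) and report that its lower bound is weak. We determine how much polynomial basis functions can improve this bound in the worst case. The gap is the ratio between the saving from employing the nurse that the ALP allows and the saving that an optimal policy achieves. We assume a Manhattan grid, Poisson referrals, no overtime, and a small travel cost. Let $W$ be, roughly, the number of shifts needed to drive through every region. For each degree $D$, we construct an instance with uniform demand, no rejections, and a discount factor close to one whose gap is $\Omega(W^{1/D})$. A second construction allows rejections and any discount factor, and loses a factor $\log W$. Conversely, the gap is always $O(W^{1/D}+\log W)$. The constant depends only on the number of service types, the wait-time targets, the ratio of the diversion and rejection weights, and the discounting over one course of care. When these are bounded, the worst-case gap is $\Theta(W^{1/D})$ for all $D\le\log W/\log\log W$.

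## 1 Introduction

A home care provider must decide each day which referrals to accept, when to start their care, and which visits to place on a nurse's route. Khorasanian, Patrick, and Sauré (2024), hereafter KPS, model these decisions as a *Markov decision process* (MDP) in which the number of visits per referral is uncertain. They obtain a policy from an ALP that is affine in the state variables.

An ALP also gives a lower bound on the optimal cost, which could certify the quality of a policy. KPS found this bound too weak to report. Their alternative, a perfect information relaxation, took about 62 hours per initial state on a reduced instance. They attribute the weakness largely to the basis functions and leave the search for better ones open. The natural candidates are quadratic, cubic, and higher-degree polynomials. We ask what these can achieve when the resulting ALP is solved exactly.

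### 1.1 Our contribution

Under the assumptions of Section 2, we give lower and upper bounds on the gap $\Gamma_D$ of the ALP that uses all polynomials of degree at most $D$.

Theorem 1 shows that $\Gamma_D$ can be $\Omega(W^{1/D})$ within the special case, without rejections, that KPS analyze in closed form. A constant-factor guarantee therefore needs degree $\Omega(\log W)$, whatever state-relevance weights are used. Proposition 1 gives a slightly weaker bound when rejections are allowed.

Theorem 2 shows that $\Gamma_D=O(W^{1/D}+\log W)$ for arbitrary referral rates and service times, up to the factor $\Xi$ defined in (2). Suppose that $\Xi$ is bounded and that the shift length is proportional to the diameter of an area with $L$ regions. Then the worst-case gap has order $L^{1/2}$ for affine functions, $L^{1/4}$ for quadratics, and $L^{1/6}$ for cubics.

These results concern the ALP bound. They do not say that the greedy ALP policy performs poorly.

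### 1.2 Related literature

The ALP approach is due to Schweitzer and Seidmann (1985). De Farias and Van Roy (2003) bound its error by a multiple of the best approximation error of the basis, which must then be estimated for each problem. Varma et al. (2019) use polynomial bases for two-sided queues, and Li et al. (2026) study the choice of state-relevance weights. We know of no earlier matching bounds on the gap as a function of the degree for a dynamic routing problem.

The closest mathematical result concerns hashing. When $n$ balls are thrown $D$-wise independently into $n$ bins, the largest load can have order $n^{1/D}$, and this is tight for fixed $D$ (Alon et al. 1999 for $D=2$; Knudsen and Stöckel 2015 in general). Proposition 1 adapts this phenomenon. The upper bound for bins follows by summing $D$-th moments over the bins. That argument fails for a nurse, who chooses among exponentially many overlapping tours. Our main technical step is to cover all tours efficiently by one small family of sets.

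We also borrow several known ideas. These are the duality between moment matching and bounding polynomials (see Benjamini et al. 2012), Poisson mixtures with matching moments (see Wu and Yang 2016), and random thinning to resolve conflicts (see Chekuri et al. 2014). The geometric part uses the multiscale decomposition of rectangles familiar from range searching, and a rectangle version of the linear union complexity of pseudo-disks (Kedem et al. 1986). We prove the versions that we need.

### 1.3 Paper structure

Sections 2 and 3 present the problem and its MDP. Section 4 defines the ALP and its gap. Sections 5 and 6 give the lower and upper bounds, and Section 7 concludes. The two longer proofs are in Sections EC.1 and EC.2 of the electronic companion, which follows the references.

## 2 Problem description

We use the circular grid of KPS. The depot is at the origin, and travel time is Manhattan distance. The regions are the unit cells of the integer grid whose centers are within distance $m$ of the depot, so there are $L=2m(m+1)$ of them. Patients are located at the centers. The nurse makes one tour per day, starting and ending at the depot. Its travel and service times must total at most $\chi$, with no overtime. We set
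$$W=\max\{2,\;L/\chi\},$$
and write $\log$ for the binary logarithm.

There are $K$ service types. A referral of type $k$ needs $\hat J_k\in\{1,\dots,J_k\}$ visits, independently of other referrals. The visits are $h_k$ days apart and take $e_k>0$ time units each, where $2m+e_k\le\chi$. Whether another visit is needed becomes known after each visit. The daily numbers of referrals of type $k$ in region $l$ are independent Poisson variables with means $\lambda_{kl}$, not all zero.

A new referral is either rejected at cost $R_k=\zeta^r e_k\mathbb E[\hat J_k]$ or given a first visit on a day $t\in\{1,\dots,T_k\}$, where day 1 is today. Any visit may be diverted to an on-call nurse at cost $Z_k=\zeta^z e_k$. Travel costs $Q\ge0$ per time unit. The weights $\zeta^r$ and $\zeta^z$ are positive, and $\zeta^r=\infty$ means that rejection is forbidden.

Let $\kappa=\max\{1,\zeta^z/\zeta^r\}$. We assume throughout that travel is a secondary cost:
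$$Q\chi\le Z_k/(2\kappa),\quad\forall k.\tag{1}$$
In the base case of KPS, this reads $0.8\le1.25$. Finally, let $H=\max_k\{T_k-1+h_k(J_k-1)\}$ be the longest time from a referral to its last visit. With the daily discount factor $\gamma\in(0,1)$, define
$$\Xi=\kappa^2\gamma^{-2H}\sum\nolimits_kT_k.\tag{2}$$

## 3 MDP formulation

A state is $s=(x,y)$. Here $y_{kl}$ counts new referrals, and $x_{tklj}$ counts patients with $j$ completed visits whose next visit is on day $t$. The indexes satisfy $t<T_k$ if $j=0$, and $t\le h_k$ otherwise. Since referrals are Poisson, we place no caps on the state variables.

An action $a$ specifies the rejections $r_{kl}$, the assignments $n_{tkl}$, today's diversions $z_{kl}$, and a feasible tour with travel time $q$ for today's other visits. Its cost is
$$c(s,a)=\sum\nolimits_{kl}(R_kr_{kl}+Z_kz_{kl})+Qq.$$
The horizon then advances by one day, the required follow-up visits are booked, and new referrals arrive. Diversions do not affect the next state $s'$. Let $v^*$ be the optimal expected discounted cost.

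As in the experiments of KPS, we evaluate at a random state obtained after a warm-up. Its distribution $\alpha$ is that of the state reached by running any policy for any fixed number of days, possibly zero, from a system with no booked patients. Our results hold for every such $\alpha$.

## 4 ALP approach

### 4.1 ALP formulation

For $D\ge1$, let $\mathrm{ALP}_D$ be the supremum of $\mathbb E_\alpha[\tilde v]$ over all polynomials $\tilde v(s)$ of degree at most $D$ such that
$$\tilde v(s)\le c(s,a)+\gamma\,\mathbb E[\tilde v(s')\mid s,a],\quad\forall s,a.\tag{3}$$
Every moment of the state is bounded uniformly over time and policies. Iterating (3) therefore gives $\tilde v\le v^*$.

The ALP of KPS has $D=1$ and additional sign constraints. Restricting the coefficients, or optimizing with other state-relevance weights, cannot give a bound on $\mathbb E_\alpha[v^*]$ better than $\mathrm{ALP}_D$.

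### 4.2 The gap

No degree gives a multiplicative guarantee on the total cost. To see this, take $K=T_1=J_1=1$ and $Q=0$. Let only one region have referrals, at rate one, and let the nurse have time for $D$ visits there. The number of fixed points of a random permutation of $D$ objects has the same first $D$ moments as the demand, and it never exceeds $D$. Averaging (3) over this distribution gives $\mathrm{ALP}_D=0$, although $v^*>0$.

We therefore compare savings. Let $v^0$ be the optimal cost without the nurse, when every visit must be diverted. Define
$$V^*=\mathbb E_\alpha[v^0-v^*],\qquad V_D=\mathbb E_\alpha[v^0]-\mathrm{ALP}_D,\qquad\Gamma_D=V_D/V^*\ge1.$$
Proposition 2 below implies $V^*>0$. The ALP certifies that an optimal policy is within $V_D-V^*$ of optimal, and that the best policy without the nurse is within $V_D$. When $\Gamma_D$ is large, these two certificates are almost the same.

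Without the nurse, a referral assigned to day $t$ has expected cost
$$b_{tk}=\gamma^{t-1}Z_k\,\mathbb E\Big[\sum\nolimits_{j=0}^{\hat J_k-1}\gamma^{jh_k}\Big],$$
and its cheapest option costs $b_k=\min\{R_k,b_{T_k,k}\}\ge b_{T_k,k}/\kappa$. The function $v^0$ charges this amount to each present or future referral, and charges the diversion cost to the remaining visits of each booked patient. It is therefore affine.

Define the one-day saving $\sigma(s,a)=v^0(s)-c(s,a)-\gamma\mathbb E[v^0(s')\mid s,a]$. If the nurse serves $N_k$ visits of type $k$, then
$$\sigma(s,a)=\sum_kZ_kN_k-Qq-\sum_{kl}(R_k-b_k)r_{kl}-\sum_{tkl}(b_{tk}-b_k)n_{tkl}\le\sum_kZ_kN_k.\tag{4}$$
By telescoping, $V^*$ is the largest expected discounted sum of $\sigma$ over all policies. Substituting $\psi=v^0-\tilde v$ in (3), we see that $V_D$ is the infimum of $\mathbb E_\alpha[\psi]$ over polynomials of degree at most $D$ satisfying
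$$\psi(s)\ge\sigma(s,a)+\gamma\,\mathbb E[\psi(s')\mid s,a],\quad\forall s,a.\tag{5}$$

## 5 A lower bound for a special case

KPS denote by $\mathcal P_s$ the special case with no rejections, no overtime, equal service times, and a travel weight much smaller than the diversion weight.

**Theorem 1.** *Let $D\ge1$, $m\ge1$, $\chi>2m$, and $1-1/W\le\gamma<1$. There is an instance of $\mathcal P_s$ with $K=J_1=1$, $T_1=2$, and the same referral rate in every region, for which $\Xi\le8$ and*
$$\Gamma_D\ge W^{1/D}/2016.$$

The proof is in Section EC.1, and the idea is as follows. The area contains about $W$ disjoint zones, each of which can be toured in one shift. A scheduler can postpone a random fraction of each zone's referrals until tomorrow. The ALP checks only the first $D$ moments of these fractions. Those moments are also consistent with a fictitious system in which, with probability at least $1/W$, a zone holds about $W^{1/D}$ times its daily demand. On a constant fraction of days, the fictitious nurse finds such a zone.

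Rejections and a fixed discount factor do not remove the effect.

**Proposition 1.** *Let $D,m\ge1$ and $\chi=2m+1$. For any $\zeta^r$, $\zeta^z$, and $\gamma$, there is an instance with $K=T_1=J_1=1$ such that*
$$\Gamma_D\ge\frac{W^{1/D}}{16(\ln W+4)}.$$

PROOF. Give rate one to the $4m$ outermost regions and rate zero to the others. Let $n=\lfloor(4m)^{1/D}\rfloor$ and $e_1=1/n$, and take any $Q$ satisfying (1). A tour through two outermost regions leaves no time for service, so the nurse serves at most $n$ visits, all in one region. Here $b_1=Z_1/\kappa$ and $\sigma\le b_1N_1$. Hence
$$(1-\gamma)V^*\le b_1\mathbb E[\max\nolimits_ly_l]\le b_1\ln\mathbb E\Big[\sum\nolimits_l\exp(y_l)\Big]\le b_1(\ln(4m)+2),$$
where $l$ ranges over the outermost regions.

Put $\delta=1/(3n^D)$. We claim that some distribution on $\mathbb Z_{\ge0}$ has the first $D$ moments of Poisson(1) and gives probability at least $\delta$ to $n$. If $n\le D$, the Poisson distribution itself does. Otherwise, let $\ell_0,\dots,\ell_D$ be the Lagrange polynomials for the nodes $0,\dots,D$. Add $\delta$ to the probability of $n$, and subtract $\delta\ell_i(n)$ from that of each $i\le D$. This preserves the moments of orders $0,\dots,D$. The probabilities stay non-negative because $|\ell_i(n)|\le n^D/i!$.

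Draw the $4m$ demands independently from this distribution, which leaves $\mathbb E[\psi]$ unchanged. With probability at least $1-\exp(-1/3)>1/4$, some region has $n$ referrals. Serve these, and give every other referral its cheapest option without the nurse. By (1), the expected saving is at least $b_1n/8$. Averaging (5) gives $(1-\gamma)V_D\ge b_1n/8$. The result follows from $m\le W\le4m$ and $n\ge W^{1/D}/2$. ∎

Both lower bounds are proved by averaging constraints. The mean of an integrable random vector is a convex combination of finitely many of its values, so finitely many constraints suffice. The bounds therefore persist if (3) is imposed only on states below sufficiently large caps.

## 6 An upper bound for the general problem

**Theorem 2.** *There is an absolute constant $C$ such that every instance satisfying the assumptions of Section 2 has*
$$\Gamma_D\le C\,\Xi\,\big(W^{1/D}+\log W\big),\quad\forall D\ge1.$$

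Fix a constant $\Xi_0\ge8$, and consider all instances with given $m$ and $\chi$ and with $\Xi\le\Xi_0$. By Theorems 1 and 2, their worst-case gap is $\Theta(W^{1/D})$ whenever $W^{1/D}\ge\log W$. The constants do not depend on $D$, $m$, or $\chi$.

The proof compares both $V^*$ and $V_D$ with a static measure of the nurse's capacity.

### 6.1 Manageable demand

For a vector $w$ indexed by regions, write $w(S)=\sum_{l\in S}w_l$, and let $|w|$ be the sum of all entries. Let $\mathrm{Poi}(\nu)$ denote independent Poisson variables with mean vector $\nu$.

For $w\in\mathbb Z_{\ge0}^L$, let $f_k(w)$ be the largest number of type-$k$ visits from the load $w$ that fit in one shift. Both $f_k(w)$ and $|w|-f_k(w)$ are non-decreasing. Let $\mu_k$ be the vector of mean daily visits, $\mu_{kl}=\lambda_{kl}\mathbb E[\hat J_k]$. We call a vector $0\le\nu\le\mu_k$ *manageable* if
$$\mathbb E[\,|w|-f_k(w)\,]\le\varepsilon^2|\nu|\quad\text{for }w\sim\mathrm{Poi}(\varepsilon\nu)\text{ and all }\varepsilon\in[0,1].$$
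Let $G_k$ be the supremum of $|\nu|$ over manageable vectors.

**Proposition 2.** *For every $k$, we have $(1-\gamma)V^*\ge\gamma^{2H}Z_kG_k/(16\kappa^2)$.*

PROOF. Fix a manageable $\nu$ and let $\varepsilon=\gamma^H/(4\kappa)$. Tag each new referral of type $k$ in region $l$ independently with probability $\varepsilon\nu_l/\mu_{kl}$. Assign tagged referrals to day $T_k$, and let the nurse serve as many tagged visits as possible. Treat everyone else as in $v^0$.

The tagged load $w^i$ due $i$ days after the start is a Poisson vector with mean at most $\varepsilon\nu$, with equality for $i\ge H$. Each tagged referral is charged at most $(1-1/\kappa)b_{T_k,k}$ in (4). In discounted expectation, this is $(1-1/\kappa)Z_k$ per tagged visit. By (1), travel on day $i$ costs at most $Z_k|w^i|/(2\kappa)$. Thus
$$V^*\ge Z_k\sum_{i\ge0}\gamma^i\,\mathbb E\Big[\frac{|w^i|}{2\kappa}-\big(|w^i|-f_k(w^i)\big)\Big]\ge\frac{Z_k|\nu|}{1-\gamma}\Big(\frac{\gamma^H\varepsilon}{2\kappa}-\varepsilon^2\Big).$$
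Substitute $\varepsilon$ and take the supremum over $\nu$. ∎

### 6.2 A polynomial bound on one day's route

**Proposition 3.** *There is an absolute constant $C_0$ with the following property. For every $k$ and $D\ge1$, some polynomial $\Phi_k$ of degree at most $D$ is non-decreasing on $\mathbb Z_{\ge0}^L$, satisfies $\Phi_k\ge f_k$ there, and has*
$$\mathbb E[\Phi_k(\mathrm{Poi}(T_k\mu_k))]\le C_0T_k\big(W^{1/D}+\log W\big)G_k.$$

The proof is in Section EC.2. It builds one family of sets of regions, called blocks, such that every busy tour is covered by blocks with total mean demand $O(G_k)$. A tour can serve far more than $G_k$ visits only if some of these blocks are overloaded. The polynomial detects overloads through the $D$-th falling factorials of the block loads.

### 6.3 From one day to the infinite horizon

PROOF OF THEOREM 2. Given a state $s$, define the *potential load* $\bar w_k^i$ of type $k$, $i\ge0$ days from now, as follows. A booked patient is counted if that patient will need a visit on that day. A referral that is waiting now or arrives later is counted if it would need a visit on that day under at least one of its $T_k$ possible start dates. This random vector does not depend on any decision. Set
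$$\psi(s)=\sum_kZ_k\sum_{i\ge0}\gamma^i\,\mathbb E[\Phi_k(\bar w_k^i)\mid s].$$

Each coordinate of $\bar w_k^i$ is a sum of independent binomial variables, whose numbers of trials are state variables, and an independent Poisson variable. The $j$-th moment of a binomial variable is a polynomial of degree at most $j$ in the number of trials. For $i>H$, the expectation above depends on neither $s$ nor $i$. Hence $\psi$ is a polynomial of degree at most $D$.

Fix an action, and use the same future referrals and numbers of visits for $s$ and $s'$. The action only removes possible start dates. So the potential load $i$ days after $s'$ is at most the potential load $i+1$ days after $s$. Also, $\bar w_k^0$ is determined by $s$ and dominates today's actual load. Monotonicity of $\Phi_k$ and (4) give
$$\psi(s)-\gamma\mathbb E[\psi(s')\mid s,a]\ge\sum_kZ_k\Phi_k(\bar w^0_k)\ge\sum_kZ_kN_k\ge\sigma(s,a).$$
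Thus $\psi$ satisfies (5).

When $s\sim\alpha$, the potential load can only increase if every referral since the start of the warm-up is regarded as unassigned. The resulting counts are independent Poisson variables across regions. Their means are at most $T_k\mu_{kl}$, because a referral has at most $T_k\hat J_k$ potential visit days. Proposition 3 now gives
$$(1-\gamma)V_D\le C_0\big(W^{1/D}+\log W\big)\sum\nolimits_kT_kZ_kG_k.$$
Applying Proposition 2 to each term proves the theorem with $C=16C_0$. ∎

## 7 Conclusions and suggestions for future research

We studied how far the ALP bound of KPS can be improved by polynomial basis functions. Under the assumptions of Section 2 and with $\Xi$ bounded, degree $D$ reduces the worst-case gap from order $W$ to order $W^{1/D}$, and no further, as long as $W^{1/D}\ge\log W$. Each additional degree helps in this range, but no fixed degree gives a constant factor.

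The results are asymptotic. Our constants are large, and the lower-bound instances have many short visits per shift. We draw no numerical conclusion about the 24-region instances of KPS.

Three questions remain open: (i) whether the term $\log W$ in Theorem 2 can be removed, (ii) whether the logarithmic loss in Proposition 1 is necessary when rejection is much cheaper than diversion, and (iii) whether the upper bound extends to overtime or to general road networks.

# Electronic Companion

## EC.1 Proof of Theorem 1

Write $\Lambda=W^{1/D}$ and drop the type index. Since $\Gamma_D\ge1$, we may assume $\Lambda>6$, so that $W=L/\chi$. The proof has three steps:

*Step 1:* Construct two random variables with matching moments.

*Step 2:* Construct the instance and a fictitious state distribution.

*Step 3:* Compare the fictitious and the true savings.

### EC.1.1 Step 1

Let $u=\Lambda/6>1$, and let $\ell_0,\dots,\ell_D$ be the Lagrange polynomials for the nodes $i/D$, $0\le i\le D$. Then
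$$\sum_i|\ell_i(u)|\le\sum_i\frac{(uD)^D}{i!\,(D-i)!}=\frac{(2uD)^D}{D!}\le(6u)^D=W.$$
Using positive and negative parts, put $P=\sum_i\ell_i(u)^+=1+\sum_i\ell_i(u)^-$, so that $P\le W$.

Let $\xi$ equal $i/D$ with probability $\ell_i(u)^+/P$. Let $\xi'$ equal $u$ with probability $1/P$, and $i/D$ with probability $\ell_i(u)^-/P$. By the interpolation formula, $\xi$ and $\xi'$ have the same first $D$ moments. Moreover, $\xi\in[0,1]$ and $\mathbb P(\xi'=u)\ge1/W$.

### EC.1.2 Step 2

A *half-column* is the set of regions in one quadrant with a common first coordinate. It can be toured with travel time $2m$. At least $2m$ half-columns contain $m/2$ or more regions.

Let $p\ge1$ be the largest integer with $2mp<\chi$, so that $p\ge\chi/(4m)$. Group these long half-columns into disjoint *zones* of $p$ each. Every zone has at least $\chi/8$ regions and can be toured with travel time less than $\chi$. Since $2m/p>4m^2/\chi\ge W$, there are at least $\lfloor W\rfloor\ge W/2$ zones.

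Give every region the rate $\lambda=\ln L$. A state consists of the referrals $x_l$ postponed from yesterday and the new referrals $y_l$. We define two random states, $s^1$ and $s^2$. In both, the $y_l$ are independent Poisson($\lambda$) variables, independent of $x$.

- For $s^1$, draw an independent copy of $\xi$ for each zone. Given these, let the $x_l$ be independent and Poisson, with mean $\lambda\xi$ inside each zone and mean $\lambda$ outside the zones.
- For $s^2$, do the same with $\xi'$ in place of $\xi$.

Conditional expectations of polynomials of degree at most $D$ in the state are polynomials of degree at most $D$ in the zone variables. By Step 1,
$$\mathbb E[\psi(s^1)]=\mathbb E[\psi(s^2)]\quad\text{whenever }\deg\psi\le D.\tag{6}$$

In $s^2$, some zone has $\xi'=u$ with probability at least $1-\exp(-1/2)>1/3$. The largest value of $x(\text{zone})$ therefore has mean strictly greater than $\lambda u\chi/24=\lambda\chi\Lambda/144$. The nurse can serve up to $\lfloor(\chi-2mp)/e\rfloor$ visits in any one zone. By monotone convergence, we can fix $e\le\chi-2m$ so small that she can serve at least $\lambda\chi\Lambda/144$ visits in expectation in state $s^2$. Take any $Q$ satisfying (1). Here $H=\kappa=1$ and $\gamma\ge1/2$, so $\Xi\le8$.

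### EC.1.3 Step 3

In this instance, (4) becomes $\sigma=ZN-Qq-(1-\gamma)Z\sum_ln_{1l}$.

Consider the following randomized assignment. Draw a fresh copy of $\xi$ for each zone, and postpone each new referral in that zone independently with probability $\xi$. Postpone all referrals outside the zones. Whether the current state is $s^2$ or is drawn from $\alpha$, the next state is distributed as $s^1$. The expected assignment charge in $\sigma$ is at most $(1-\gamma)Z\lambda L\le Z\lambda\chi$. Also, $Qq\le Z/2\le Z\lambda\chi$.

Let $\psi$ satisfy (5). Average (5) first over $s^2$, with the nurse serving as many visits as possible, and then over $\alpha$, with the nurse idle:
$$\mathbb E[\psi(s^2)]\ge Z\lambda\chi(\Lambda/144-2)+\gamma\mathbb E[\psi(s^1)],\qquad\mathbb E_\alpha[\psi]\ge-Z\lambda\chi+\gamma\mathbb E[\psi(s^1)].$$
Together with (6) and $\gamma\ge1/2$, these give
$$(1-\gamma)V_D\ge Z\lambda\chi(\Lambda/288-2).$$

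Under any actual policy, the load of region $l$ on a given day is at most the number $X_l$ of its referrals over two days, which is Poisson($2\lambda$). A tour visits at most $\chi$ regions, and
$$\mathbb E[\max\nolimits_lX_l]\le\ln\big(L\,\mathbb E[\exp(X_1)]\big)\le\ln L+4\lambda=5\lambda.$$
Hence $(1-\gamma)V^*\le5Z\lambda\chi$, and so $5\Gamma_D\ge\Lambda/288-2$. Adding $2\Gamma_D\ge2$ gives $\Gamma_D\ge\Lambda/2016$. ∎

## EC.2 Proof of Proposition 3

We drop the type index. We may assume $D\le\log W$: for larger $D$, use degree $\lfloor\log W\rfloor$, for which $W^{1/\lfloor\log W\rfloor}\le4$. The proof has five steps:

*Step 1:* Bound the demand that can be collected along a tour.

*Step 2:* Bound the demand that lies in lightly loaded squares.

*Step 3:* Cover each tour by $O(G)$ rectangles.

*Step 4:* Cover the rectangles by blocks from a fixed family.

*Step 5:* Construct the polynomial.

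### EC.2.1 Step 1

For integers $X\ge0$ and $j\ge1$, we have $(X-j)^+\le X(X-1)/(2j)$. Thus a Poisson variable $X$ satisfies
$$\mathbb E[(X-j)^+]\le(\mathbb E X)^2/(2j).\tag{7}$$
A single visit is always feasible. By (7) with $j=1$, every $\nu\le\mu$ with $|\nu|\le1$ is manageable. If $|\mu|\le1$, then $G=|\mu|$, and $\Phi(w)=|w|$ proves the proposition. We therefore assume $G\ge1$.

Let $M=\lfloor G\rfloor+1\le2G$ and $\chi_0=\chi-eM$. Call a tour *short* if its travel time is at most $\chi_0$. A short tour leaves time for $M$ visits, and every feasible tour with at least $M$ visits is short.

If $\chi_0<\chi/2$, then $f\le\chi/e<2M$. If $\chi_0<2$, then $f<M$. In both cases, the constant $\Phi=4G$ suffices. We therefore assume $\chi_0\ge\max\{2,\chi/2\}$.

Let $m_0=\min\{m,\lfloor\chi_0/2\rfloor\}$, and let $I$ be the set of regions within distance $m_0$ of the depot. Short tours stop only in $I$. We have
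$$2m_0\le\chi_0,\qquad m_0^2/\chi_0\le2m^2/\chi\le W.\tag{8}$$
From now on, regions outside $I$ are ignored in $\mu(S)$ and $w(S)$. We call $\mu(S)$ the *mass* of $S$. A set is *light* if its mass is at most one, and *heavy* otherwise.

**Lemma 1.** *Let $\nu^1,\dots,\nu^N$ be non-negative vectors with $|\nu^j|\le1$ and $\nu=\sum_j\nu^j\le\mu$. Suppose that every selection of at most one region from the support of each $\nu^j$ lies on a short tour. Then $|\nu|\le G$.*

PROOF. Otherwise, scale the vectors down so that $G<|\nu|\le M$. Generate $\mathrm{Poi}(\varepsilon\nu)$ as the sum of independent samples $\mathrm{Poi}(\varepsilon\nu^j)$. Keep one visit from each non-empty sample, and then discard any excess over $M$. The remaining visits fit in one shift. By (7), the expected number discarded is at most
$$\sum\nolimits_j\varepsilon^2|\nu^j|^2/2+\varepsilon^2|\nu|^2/(2M)\le\varepsilon^2|\nu|.$$
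So $\nu$ is manageable, which contradicts $|\nu|>G$. ∎

In particular, the stops of a short tour have total mass at most $G$. This follows by splitting the mass of each stop into pieces of size at most one.

### EC.2.2 Step 2

For an integer $u\ge1$, let $\mathcal F_u$ be the tiling of the plane by squares of side $u$ with corners in $u\mathbb Z^2$. We claim that
$$\mu(I)\le17WG,\qquad\sum_{F\in\mathcal F_u}\min\{1,\mu(F)\}\le(9+32W/u)\,G.\tag{9}$$

Call a set of regions of $I$ in one quadrant a *chain* if it can be ordered so that both coordinates are non-decreasing in absolute value. A chain can be toured with travel time at most $2m_0$. Thus any $g=\lfloor\chi_0/(2m_0)\rfloor\ge\chi_0/(4m_0)$ chains lie on one short tour.

The set $I$ is the union of $4m_0$ vertical chains. Grouping them $g$ at a time gives $\mu(I)\le(1+16m_0^2/\chi_0)G\le17WG$.

For the second inequality, arrange the squares of each quadrant into diagonals that run away from the axes. In the first quadrant, a diagonal consists of the squares with lower left corner $(iu,ju)$ and $i-j$ fixed. At most $8m_0/u+4$ diagonals meet $I$. Choosing at most one region of $I$ from each square of a diagonal gives a chain.

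For each square $F$, scale the restriction of $\mu$ to $F\cap I$ so that its total is $\min\{1,\mu(F)\}$. Lemma 1 applies to these vectors over any $g$ diagonals. The sum in (9) is therefore at most
$$\Big(1+\frac{4m_0}{\chi_0}\Big(\frac{8m_0}{u}+4\Big)\Big)G,$$
and (8) completes the proof of (9).

### EC.2.3 Step 3

A *rectangle* is an axis-parallel rectangular union of unit cells. Two rectangles *cross* if one extends strictly beyond the other both to the left and to the right, while the other extends strictly beyond the first both above and below.

**Lemma 2.** *The union $U$ of $N$ pairwise non-crossing rectangles can be partitioned into at most $12N$ rectangles.*

PROOF. Call a lattice point a *vertex* if, among its four adjacent cells, $U$ contains exactly one, exactly three, or exactly two diagonally opposite cells. A vertex of the first or last kind is a corner of a given rectangle, so there are at most $4N$ of these.

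Consider a vertex $v$ at which only the northeast cell is missing. Let $A$ and $A'$ be given rectangles containing the southeast and northwest cells, respectively. The top side of $A$ and the right side of $A'$ pass through $v$. So $A$ extends farther right than $A'$, and $A'$ extends farther up than $A$. As they do not cross, one of two cases holds:

- $A'$ extends at least as far left as $A$. Then the missing cell is the leftmost cell outside $U$ among those directly above $A$.
- $A$ extends at least as far down as $A'$. Then the missing cell is the lowest cell outside $U$ among those directly to the right of $A'$.

In each case, one rectangle determines $v$. There are thus at most $2N$ such vertices for each of the four orientations, and at most $12N$ vertices in all.

Cut each column of $U$ into maximal vertical intervals, and merge identical intervals in adjacent columns. This partitions $U$ into rectangles. The closed left side of each contains a vertex, since otherwise the previous column would have the same maximal interval. No vertex lies on the left sides of two of these rectangles. ∎

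We will repeatedly use the following operation. Given a finite sequence of disjoint sets and $\delta>0$, a *$\delta$-splitting* divides it into as few consecutive groups as possible, each of which is a single set or has mass at most $\delta$. Two adjacent groups have total mass greater than $\delta$. Hence consecutive groups with total mass $t$ number at most $2t/\delta+1$.

**Lemma 3.** *The stops of a short tour can be covered by at most $44G$ light rectangles, together with heavy regions of total mass at most $2G$.*

PROOF. We first reorder the stops. Perturb the stops and the depot slightly so that no three are collinear. Choose a tour of minimum Manhattan length, breaking ties by Euclidean length. Drawn with straight segments, it does not intersect itself. Indeed, uncrossing two segments would shorten the Euclidean length without increasing the Manhattan length. For a small enough perturbation, this order is also optimal for the original points, so it gives a short tour.

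In this order, the bounding rectangles of two disjoint runs of consecutive stops cannot cross. If they did, the strict inequalities would survive the perturbation. One perturbed path would then traverse a box from left to right and the other from top to bottom, so the two paths would intersect.

Next, divide the stops into runs while maintaining a residual mass, initially $\mu$. Starting from the first unused stop, extend run $j$ until its bounding rectangle has residual mass at least one or the stops are exhausted.

- In the first case, call the run *complete*. Let $A_j$ be the bounding rectangle of the run without its last stop. It is possibly empty and has residual mass less than one. Let $\nu^j$ take all the residual mass in $A_j$, and enough from the rest of the run's bounding rectangle to make $|\nu^j|=1$.
- In the second case, let $A_j$ be the bounding rectangle of the whole run, and let $\nu^j$ take all its residual mass.

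Subtract $\nu^j$ from the residual mass and continue.

Take any region in the bounding rectangle of a run. The path through the run attains each of this region's two coordinates at some time. Going from the first stop to this region and then to the last stop is therefore no longer, in Manhattan distance, than the run itself. Making this replacement in every run shows that Lemma 1 applies, so $\sum_j|\nu^j|\le G$. It follows that there are at most $G$ complete runs and that $\mu(\bigcup_jA_j)\le G$.

The non-empty $A_j$ and the last stops of the complete runs form at most $2G+1\le3G$ pairwise non-crossing rectangles. Their union covers all stops and has mass at most $2G$. By Lemma 2, it can be partitioned into at most $36G$ rectangles.

Apply a $1$-splitting to the columns of each of these rectangles. Then apply a $1$-splitting to the cells of each piece that is a single column. Each of the two rounds adds at most $4G$ pieces. Every final piece is light or is a single heavy region. ∎

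### EC.2.4 Step 4

Let $\beta=2^D$ and $n=\lceil(\log W)/D\rceil$. Then $\beta^{n-1}<W\le\beta^n$ and $nD\le2\log W$. Call the squares of $\mathcal F_{\beta^i}$ *level-$i$ squares*. Let $I_0$ be the union of the light level-$n$ squares. By (9), $\mu(I_0)\le41G$.

For $0\le i<n$, a *horizontal lane* of level $i$ is a union of consecutive rows of level-$i$ squares that lies within one row of level-$(i+1)$ squares. Its *slices* are its intersections with the columns of level-$i$ squares. Vertical lanes and their slices are defined symmetrically.

In every lane, fix a $(1/n)$-splitting of the slices that meet $I$. The family $\mathcal B$ of *blocks* consists of all light groups from these splittings and all single heavy regions. It does not depend on any tour.

A level-$i$ square lies in at most $2\beta^2$ lanes of level $i$, and a light group contains only light squares. By (9), the light level-$i$ squares have total mass at most $41WG/\beta^i$ for $i<n$. Therefore
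$$\sum_{S\in\mathcal B}\mu(S)\le17WG+2\beta^2\sum_{i<n}\frac{41WG}{\beta^i}\le170\cdot4^DWG.\tag{10}$$

Give each block the weight $\omega(S)=\mu(S)+1/n$.

**Lemma 4.** *The stops of a short tour can be covered by $I_0$ and blocks of total weight at most $1016G$.*

PROOF. Let $A$ be a light rectangle, and let $A^{(i)}$ be the union of the level-$i$ squares contained in it. These are nested rectangles, possibly empty, with $A^{(0)}=A$ and $A^{(n)}\subseteq I_0$.

Each difference $A^{(i)}\setminus A^{(i+1)}$ is a disjoint union of at most four *bars*, where a bar is a run of consecutive slices in a lane of level $i$. If $A^{(i+1)}$ is non-empty, the bars are the four margins around it. If it is empty, then $A^{(i)}$ meets at most two rows or at most two columns of level-$(i+1)$ squares, and two bars suffice.

Consider a bar of mass $t\le1$, and the groups of its lane that contain one of its slices. At most $2nt+1$ of these groups lie wholly in the bar, and their total mass is at most $t$. There are at most two others. Each of those has more than one slice, and hence mass at most $1/n$. All these groups are thus blocks, and their total weight is at most $3t+5/n$.

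There are at most $4n$ bars, and their total mass is at most one. So $A\cap I$ is covered by $I_0$ and blocks of total weight at most $23$. A heavy region has weight at most twice its mass. Lemma 3 now gives total weight at most $23\cdot44G+4G=1016G$. ∎

### EC.2.5 Step 5

Write $(z)_D=z(z-1)\cdots(z-D+1)$. This polynomial is non-negative and non-decreasing on the non-negative integers. For such $z$ and any $\theta>0$,
$$z\le D+\theta+(z)_D/\theta^{D-1}.\tag{11}$$
Indeed, if $z>D+\theta$, then $(z)_D\ge(z-D)^D\ge(z-D)\theta^{D-1}$.

Let $\Lambda=W^{1/D}$ and $\theta_S=4T\Lambda\,\omega(S)$, and define
$$\Phi(w)=M+1016(nD+4T\Lambda)G+w(I_0)+\sum_{S\in\mathcal B}\frac{(w(S))_D}{\theta_S^{D-1}}.$$
This polynomial has degree at most $D$ and is non-decreasing on $\mathbb Z_{\ge0}^L$.

If $f(w)<M$, then clearly $f(w)\le\Phi(w)$. Otherwise, a tour that attains $f(w)$ is short. Cover it as in Lemma 4, so that $f(w)$ is at most $w(I_0)$ plus the sum of $w(S)$ over the covering blocks. Apply (11) to each of these blocks. Since $D+\theta_S\le(nD+4T\Lambda)\,\omega(S)$, we again obtain $f(w)\le\Phi(w)$.

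Finally, let $w\sim\mathrm{Poi}(T\mu)$. Then $\mathbb E[(w(S))_D]=(T\mu(S))^D$. Using $\omega(S)\ge\mu(S)$ and (10),
$$\sum_{S\in\mathcal B}\frac{\mathbb E[(w(S))_D]}{\theta_S^{D-1}}\le\frac{T}{(4\Lambda)^{D-1}}\sum_{S\in\mathcal B}\mu(S)\le680\,T\Lambda G.$$
It follows that
$$\mathbb E[\Phi(w)]\le\big(2+2032\log W+4064\,T\Lambda+41T+680\,T\Lambda\big)G,$$
which is at most an absolute constant times $T(\Lambda+\log W)G$. ∎
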